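# Fade-Outs and the Minimax Regret of Selecting Epidemic Mitigation Strategies in Large Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Mitigation strategies for an epidemic can be compared by treating them as the arms of a bandit and each simulation as a pull. Libin et al. do this with a fixed budget, and discard the runs in which the outbreak fades out. We determine how far this approach can be improved in the worst case when every run counts against the budget. We consider SIR models with reciprocal contacts, gamma-distributed infectivity of shape $\gamma$ and $m$ random seeds. The algorithm observes only final sizes, and the population size tends to infinity first. For compartment models with any number of groups, we find the minimax simple regret for $K$ strategies and $T\ge K$ runs, up to a factor that tends to one as $K\to\infty$. When also $T/K\to\infty$, it is asymptotic to $(1+1/\gamma)K/(4mT)$. For many strategies and a small target regret, the best worst-case saving over uniform sampling is a factor $(4+o(1))\ln K$. The proof rests on a new inequality: among these models, homogeneous mixing makes an epidemic of a given size least likely to become established. Finally, we determine which finite collections of household structures preserve the rate $K/T$. Allowing three-person households with positive, unequal contact rates already keeps the minimax regret bounded away from zero at every budget.

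## 1 Introduction

When a new influenza strain emerges, public health authorities must choose among many ways to use limited vaccines and other measures. Stochastic simulation is the main tool for comparing these options. Detailed simulations are expensive, so it matters how many of them a good decision requires.

Libin et al. [1] cast this question as fixed-budget best-arm identification. A simulated outbreak either fades out or becomes established, and the size of an established epidemic is nearly Gaussian with a small variance. They therefore censor the fade-outs and apply Gaussian bandit algorithms to the remaining runs. In their experiments, this needs two to three times fewer simulations than uniform sampling.

Their regret bound describes a bandit in which every pull returns a Gaussian sample. For a fixed budget above three pulls per arm, its error term vanishes with the variance, and hence as the population grows. Fade-outs, however, do not vanish in a large population. They are also tied to the objective, because a strategy that makes the epidemic small tends to make it fade out often. The best arms may thus be the ones that reveal the least.

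In this paper, we isolate this cost by letting the population size tend to infinity. We work with SIR models that have reciprocal contacts and gamma-distributed infectivity, and with algorithms that see only the final size of each run. For compartment models, we prove a sharp lower bound on the probability of establishment in terms of the epidemic size (Theorem 1). From it we obtain the minimax regret for many strategies, including its constant (Theorem 2), and the largest worst-case gain over uniform sampling (Theorem 3). Finally, we show that households either change the minimax regret by at most a constant factor or prevent it from tending to zero, and we give the exact criterion (Theorem 4).

## 2 Background

### 2.1 Epidemic models with reciprocal contacts

A *model* describes a population of $N$ individuals with finitely many types. Up to rounding, a fraction $\alpha_i>0$ is susceptible and of type $i$. The remaining individuals are immune, for instance through vaccination.

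The types are partitioned into household classes. A household contains one member of each type in its class, so these types have the same $\alpha_i$. Two individuals of types $i$ and $j$ have contact weight $\kappa_{ij}/N$, plus $\lambda_{ij}$ if they share a household. Contacts are *reciprocal*:
$$\kappa_{ij}=\kappa_{ji}>0,\qquad \lambda_{ij}=\lambda_{ji}\ge 0 .$$

Each individual has an independent infectivity $W$, which is gamma distributed with mean 1 and shape $\gamma>0$. Given $W$, an infected individual transmits along a contact of weight $w$ with probability $1-e^{-wW}$, independently over contacts. The epidemic starts from $m$ uniformly chosen susceptibles, and $Z_N$ is the number of individuals ever infected. Throughout, $\gamma$ and $m$ are fixed, and
$$s=\mathbb E W^2=1+1/\gamma .$$

In a *compartment model*, all households have size one. This covers any number of age groups with any positive reciprocal contact matrix. The *homogeneous model* has a single type, with $\alpha=1$ and $\kappa=R$. Its limiting offspring distribution is the negative binomial $\mathrm{NB}(R,\gamma)$ of [2], which Libin et al. use with $\gamma=1/2$ to set their censoring threshold.

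### 2.2 Outcome distribution

As $N\to\infty$, the proportion $Z_N/N$ converges in law to a variable that equals $z$ with probability $1-(1-\pi)^m$, and 0 otherwise [3]. We call $z$ the *attack rate* and $\pi$ the *establishment probability* of one seed. Both are zero at or below the epidemic threshold. Lemma 1 in the Supplementary Information gives the precise statement.

In the homogeneous model with $R>1$, they are the positive solutions of
$$1-z=e^{-Rz},\qquad 1-\pi=(1+R\pi/\gamma)^{-\gamma}. \tag{1}$$
Eliminating $R$ defines an increasing function $\pi=H(z)$, which we extend by $H(0)=0$ and $H(1)=1$. For example, $\gamma=1$ gives $H(z)=1+z/\ln(1-z)$.

## 3 Related work

For general bounded rewards, the minimax simple regret has order $\sqrt{K/T}$ [4]. Instance-dependent limits for fixed-budget identification are given in [5, 6, 7], and [8] constructs designs that dominate uniform sampling for Gaussian arms. In all of this work, every pull yields a sample from the distribution whose mean is being compared.

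Rewards with a large atom at zero have been studied for best-arm identification [9] and for cumulative regret [10]. There the objective is the unconditional mean, and no epidemic model links the atom to the nonzero part. Zhang and Ong [11] handle fade-outs in influenza simulations by comparing medians. We know of no earlier minimax result for the censored problem of [1].

Our sampling rule adapts the run strategies of Berry et al. [12] for infinitely many Bernoulli arms, with a fade-out in the role of a success. Our lower bound combines a standard hidden-arm argument with the classical duality between supercritical and subcritical branching processes [13].

On the epidemiological side, Kenah and Robins [14] and Miller [15] showed that $\pi\le z$ on configuration networks with random infectivity. We need a bound in the opposite direction. Miller [16] bounds $\pi$ and $z$ separately on a fixed network as the law of transmissibility varies. Andersson and Britton [17] compare heterogeneous and homogeneous populations at equal mean susceptibility. Bizzotto, Ball and Britton [18] bound the final size when the next-generation matrix is partly known. Theorem 1 instead fixes the attack rate and optimizes over all reciprocal contact matrices.

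## 4 Methods

### 4.1 Evaluating strategies with bandits

We identify a preventive strategy with the model that results from applying it. A bandit is then a tuple of $K$ models from a given class. The value $\mu_k$ of arm $k$ is its attack rate, which is the large-population form of the censored objective in [1]. Smaller values are better.

Pulling an arm returns an independent copy of its $Z_N$. The algorithm may be randomized and may use $N$, $K$, $T$, $\gamma$ and $m$, but it has no other access to the models. It sees the sizes of fade-outs and need not discard them. After at most $T$ pulls, it recommends an arm $J$. The minimax simple regret of the class is
$$\mathrm{Reg}(K,T)=\inf_{\text{algorithms}}\ \sup_{\text{bandits}}\ \limsup_{N\to\infty}\ \mathbb E\big[\mu_J-\min_k\mu_k\big].$$

### 4.2 Sampling until establishment

Call a run *established* if $Z_N>\sqrt N$, and let $n=\lceil T/K^{2/3}\rceil$.

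1. Visit the arms in a uniformly random order. Pull each arm until one of its runs is established, then move to the next arm.
2. If an arm fades out $n$ times in a row, stop and recommend it.
3. Otherwise, when the budget or the list of arms is exhausted, recommend the arm with the smallest established outcome.

The rule uses neither $\gamma$ nor $m$. It ignores the sizes of fade-outs but counts them, and it can recommend an arm that has never produced an uncensored sample.

## 5 Results

### 5.1 Establishment probability

**Theorem 1.** *Every compartment model satisfies $\pi\ge H(z)\ge z/s$. The first inequality is an equality for homogeneous models.*

The homogeneous negative binomial formula therefore bounds the fade-out probability from above for every reciprocal age structure, provided that $R$ is matched to the attack rate.

### 5.2 Minimax regret

Define
$$\Pi(z)=1-(1-H(z))^m,\qquad V(B)=\max_{0\le z\le1} z\,\big(1-B\,\Pi(z)\big). \tag{2}$$

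**Theorem 2.** *There is an absolute constant $C_0$ such that, for compartment models and all $T\ge K\ge2$,*
$$V(T/K)-\frac sT\ \le\ \mathrm{Reg}(K,T)\ \le\ V(T/K)+C_0\,\frac{sK^{2/3}\ln K}{T}.$$
*As $K\to\infty$, we have $\mathrm{Reg}(K,T)=(1+o(1))V(T/K)$ uniformly in $T\ge K$, and the rule of Section 4.2 attains this value. If also $T/K\to\infty$, then*
$$\mathrm{Reg}(K,T)\sim\frac{(1+1/\gamma)\,K}{4mT}.$$

Thus, for many strategies, the sizes of fade-outs are of no use to first order in the worst case. With the values $K=32$, $m=10$ and $\gamma=1/2$ of [1], inequality (S7) at $z=0.075$ shows that 64 runs leave a worst-case regret above 3.8% of the population.

The lower bound does not depend on the arms being unrelated models. After division by $1+sK^2/T$, it also holds when the strategies give equally many vaccine doses to different groups of one population (Section S3).

### 5.3 Comparison with uniform sampling

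Let $\mathrm{Reg}_{\mathrm{unif}}(K,T)$ be the minimax regret when every arm is pulled exactly $T/K$ times and only the recommendation is optimized.

**Theorem 3.** *For compartment models, as $K\to\infty$ and $T/(K\ln K)\to\infty$ with $T/K$ an integer,*
$$\mathrm{Reg}_{\mathrm{unif}}(K,T)\sim\frac{(1+1/\gamma)\,K\ln K}{mT}.$$

Consider a target for the worst-case regret that tends to zero while $K\to\infty$. By Theorems 2 and 3, the best algorithm reaches it with $(4+o(1))\ln K$ times fewer runs than uniform sampling.

### 5.4 Households

A household structure is a finite graph with weights $\lambda_{ij}$. Let $\tau_{ij}$ be the probability that an infection of member $i$ reaches member $j$ through transmissions inside the household, with $\tau_{ii}=1$. We call the structure *balanced* if $\tau_{ij}=\tau_{ji}$ for all $i,j$. Weighted trees are balanced, and so are complete graphs with equal weights.

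**Theorem 4.** *Let $\mathcal G$ be a finite set of household structures that includes the single individual. Consider all models, with any number of types, whose households are copies of members of $\mathcal G$.*

*(a) If every member of $\mathcal G$ is balanced, then $\mathrm{Reg}(K,T)=\Theta(K/T)$ for $T\ge K\ge2$. The constants depend only on $\gamma$, $m$ and the largest household size.*

*(b) Otherwise, there is $c=c(\mathcal G,\gamma)>0$ such that $\mathrm{Reg}(K,T)\ge c\,(1-1/K)$ for all $K\ge 2$ and all $T$.*

*(c) A triangle with positive weights is balanced only if its three weights are equal.*

Part (b) holds although all contacts are reciprocal and everyone has the same infectivity distribution. Its proof shows that the budget needed for a fixed small regret can grow exponentially with the number of types. The constant $c$ that we obtain is very small.

## 6 Conclusion

In a large population, fade-outs set the worst-case cost of choosing a strategy by simulation. For reciprocal compartment models with many strategies, this cost is given by (2), and it is attained by counting fade-outs and moving on after one established run. For general household models, no budget guarantees a small regret without further information on establishment probabilities.

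These worst-case statements do not conflict with the experiments in [1]. For large $T/K$, the hard instances of Theorem 2 lie near the epidemic threshold, whereas those experiments use $R_0\ge1.4$. Our upper bounds also take $N\to\infty$ first. The regime in which Gaussian noise and fade-outs contribute equally remains open, as does the exact constant for balanced households.

---

# Supplementary Information

## S1 Introduction

We prove Theorem 1 in Section S2, Theorems 2 and 3 in Section S3, and Theorem 4 in Section S4. We write
$$A_{ij}=\kappa_{ij}\alpha_j,\qquad b(x)=1-e^{-x},\qquad f(x)=\mathbb E\,b(Wx)=1-(1+x/\gamma)^{-\gamma}.$$
Within a household, draw all infectivities and potential transmissions in advance. Write $i\to j$ if $i=j$ or a directed path of transmissions leads from $i$ to $j$. This event has probability $\tau_{ij}$ and is independent of $W_j$.

**Lemma 1** (Ball and Lyne [3]). *Let $(z_i)$ and $(\pi_i)$ be the largest solutions, with entries in $[0,1]$, of*
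$$z_i=\mathbb E\,b\Big(\sum_{j:\,j\to i}(Az)_j\Big),\qquad \pi_i=\mathbb E\,b\Big(\sum_{j:\,i\to j}W_j(A\pi)_j\Big), \tag{S1}$$
*where $(Az)_j=\sum_kA_{jk}z_k$ and $(A\pi)_j=\sum_kA_{jk}\pi_k$. Put $z=\sum_i\alpha_iz_i$ and $\pi=\sum_i\alpha_i\pi_i/\sum_i\alpha_i$. Let $Z$ be the total size of the branching process, started from $m$ seeds, in which every contact outside the household reaches a new household. Then:*

1. *$P(Z_N=n)\to P(Z=n)$ for every finite $n$, and $P(Z=\infty)=1-(1-\pi)^m$.*
2. *$Z_N/N$ converges in law to $z\,\mathbf 1\{Z=\infty\}$.*
3. *$z>0$ if and only if $\pi>0$.*

These are the threshold and final outcome theorems of [3], with $W$ as the infectious period, averaged over the types of the seeds. They imply that $P(Z_N>\sqrt N)\to1-(1-\pi)^m$.

The right-hand sides of (S1) are increasing maps. A vector that is at most its own image, which we call a *subsolution*, is therefore at most the largest solution.

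## S2 Homogeneous mixing minimizes the establishment probability

**Lemma 2.** *The function $H$ is strictly convex. The ratio $H(z)/z$ increases continuously and strictly from $1/s$ to $1$ on $(0,1)$.*

*Proof.* For $\sigma\ge1$ and $R>1$, define $p=p_\sigma(R)\in(0,1)$ by
$$\int_0^1(1-tp)^{-\sigma}\,dt=R. \tag{S2}$$
By (1), $z=p_1(R)$ and $H(z)=p_s(R)$. As $R\downarrow1$, we have $R-1\sim\sigma p/2$, so $H(z)/z\to1/s$. As $R\to\infty$, both $p_1$ and $p_s$ tend to 1. It remains to prove strict convexity.

Put $\theta=1-1/R$ and $d=\sigma p-\theta$. Equation (S2) gives $(1-p)^{1-\sigma}=1+(\sigma-1)Rp$, and hence
$$(1-p)^{-\sigma}-R=\frac{Rd}{1-p}.$$
The left side is positive by (S2), so $d>0$. Let a dot denote the derivative in $\ln R$. Differentiating $\int_0^p(1-u)^{-\sigma}du=Rp$ and using $\dot\theta=1-\theta$, we obtain
$$\dot p=\frac{p(1-p)}d,\qquad \frac{\ddot p}{\dot p}=-1-C_\sigma,\qquad\text{where}\quad C_\sigma=\frac{(\theta-d)(1-p+d)}{d^2}.$$
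Since $H'=\dot p_s/\dot p_1$, it suffices to show that $C_s<C_1$ for every $R$.

Fix $R$, and write $\nu=-\partial_\sigma p>0$, $d'=\partial_\sigma d=p-\sigma\nu$ and $\Lambda=-\ln(1-p)$. Differentiating (S2) in $\sigma$ and substituting $tp=1-e^{-\ell}$ gives
$$\frac{p}{\sigma\nu}=\frac{\int_0^\Lambda e^{(\sigma-1)\ell}(e^\ell-1)\,d\ell}{\int_0^\Lambda e^{(\sigma-1)\ell}\,\ell\,d\ell}\ \ge\ 1+\frac\Lambda3+\frac{\Lambda^2}{12}.$$
Indeed, the ratio is an average of $(e^\ell-1)/\ell\ge1+\ell/2+\ell^2/6$, under a density that stochastically dominates $2\ell/\Lambda^2$. Therefore
$$d'\ge\sigma\nu\,(\Lambda/3+\Lambda^2/12)>0. \tag{S3}$$
At $\sigma=2$ we have $p=d=\theta$. So $C_\sigma>0$ for $\sigma<2$ and $C_\sigma\le0$ for $\sigma\ge2$, which settles the case $s\ge2$.

For $1\le\sigma<2$, we show that
$$\partial_\sigma\ln C_\sigma=-d'\Big(\frac1{\theta-d}+\frac2d\Big)+\frac{d'+\nu}{1-p+d}$$
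is negative. Put $L=\sigma\Lambda$, so that (S3) gives $d'\ge\nu(L/3+L^2/24)$.

If $L\ge2.4$, then $\nu\le d'$. The last fraction is then at most $2d'/d$, as required.

If $L<2.4$, we use $1-p+d\ge1-\theta=\theta/(R-1)$. Jensen's inequality in (S2) gives $R\le\big(\int_0^1(1-tp)^{-2}dt\big)^{\sigma/2}=e^{L/2}$. Because $(e^{L/2}-1)/L$ is increasing, the last fraction is at most
$$\frac{d'}\theta\,(L+3)\,\frac{e^{L/2}-1}{L}\le5.3\,\frac{d'}\theta .$$
By Cauchy–Schwarz, $\frac1{\theta-d}+\frac2d\ge(1+\sqrt2)^2/\theta>5.8/\theta$, so the derivative is again negative. ∎

Reciprocity will turn the contact matrix into a reversible Markov chain that averages the ratios $\pi_i/z_i$. The next lemma constructs a convex function whose decrease under this averaging controls $\pi_i-H(z_i)$.

**Lemma 3.** *There is a convex function $\Psi$ on $I=(1/s,1)$ with the following property. For all $x>0$ and $v\in I$, the number $u=f(vx)/b(x)$ lies in $I$, and*
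$$f(vx)-H(b(x))\ \ge\ x\,b(x)\,\big[\Psi(u)-\Psi(v)\big]. \tag{S4}$$

*Proof.* For $v\in I$, let $\xi(v)$ be the unique $x>0$ with $H(b(x))/b(x)=v$. By Lemma 2, $\xi$ is an increasing homeomorphism from $I$ onto $(0,\infty)$. Define
$$D(x,v)=\frac{b(x)}{f'(vx)}-x=b(x)(1+vx/\gamma)^{\gamma+1}-x .$$
Then $D(0,v)=0$, and $D$ increases in $v$. Since $sv>1$, for $x>0$ we also have
$$\partial_xD=e^{-x}(1+vx/\gamma)^{\gamma+1}+sv\,b(x)(1+vx/\gamma)^{\gamma}-1>e^{-x}+b(x)-1=0 .$$
Hence $w(v)=1/D(\xi(v),v)$ is positive, continuous and decreasing. Let $\Psi$ be a primitive of $-w$. It is convex.

Fix $x$, and put $v_0=\xi^{-1}(x)$ and $U(v)=f(vx)/b(x)$. Equation (1) with $R=x/b(x)$ shows that $H(b(x))=f(v_0x)$, so $U(v_0)=v_0$. The function $U$ is increasing and concave, with $U(0)=0$. Thus $U(v)$ lies between $v$ and $v_0$, and in particular in $I$.

Let $\Phi(v)$ be the left side of (S4) minus the right side. Then $\Phi(v_0)=0$, and
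$$\Phi'(v)=x f'(vx)\left[x\big(w(U(v))-w(v)\big)+\Big(1-\frac{D(x,v)}{D(\xi(v),v)}\Big)\right].$$
If $v\ge v_0$, then $U(v)\le v$ and $\xi(v)\ge x$, so both terms in the bracket are nonnegative. If $v\le v_0$, both are nonpositive. Hence $\Phi\ge0$ on $I$. ∎

**Proof of Theorem 1.** In a compartment model, (S1) reads $z_i=b(x_i)$ and $\pi_i=f(y_i)$, where $x_i=(Az)_i$ and $y_i=(A\pi)_i$. We may assume $z>0$, so that every $x_i$ is positive. For $x>0$,
$$f(x)<b(x)<s\,f(x/s). \tag{S5}$$
The first inequality is Jensen's. The second follows by integrating $e^{-x}<(1+x/(1+\gamma))^{-1-\gamma}$.

By (S5), $(\pi_i)$ is a subsolution of the equation for $(z_i)$, and $(z_i/s)$ is a subsolution of the equation for $(\pi_i)$. So $x_i/s\le y_i\le x_i$. Applying (S5) once more gives $u_i:=\pi_i/z_i\in I$.

Put $P_{ij}=A_{ij}z_j/x_i$ and $\omega_i=\alpha_iz_ix_i$. The matrix $P$ is stochastic. By reciprocity, $\omega_iP_{ij}=\alpha_i\alpha_j\kappa_{ij}z_iz_j$ is symmetric, so $\omega$ is stationary for $P$. Moreover,
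$$v_i:=y_i/x_i=\sum_jP_{ij}u_j\in I,\qquad u_i=f(v_ix_i)/b(x_i).$$
It follows that
$$\sum_i\alpha_i\big(\pi_i-H(z_i)\big)\ \overset{(a)}{\ge}\ \sum_i\omega_i\big[\Psi(u_i)-\Psi(v_i)\big]\ \overset{(b)}{\ge}\ \sum_i\omega_i\Big[\Psi(u_i)-\sum_jP_{ij}\Psi(u_j)\Big]\ \overset{(c)}{=}\ 0 .$$
Step (a) is Lemma 3, step (b) is the convexity of $\Psi$, and step (c) is stationarity. Finally, $\sum_i\alpha_i\le1$, $H(0)=0$ and Lemma 2 give
$$\pi\ge\sum_i\alpha_i\pi_i\ge\sum_i\alpha_iH(z_i)\ge H(z)\ge z/s. \qquad ∎$$

## S3 Minimax simple regret

Throughout this section, $B=T/K$.

**Lemma 4.** *Suppose that a class contains models $E$ and $E'$ with attack rates $z$ and $0$, whose limiting sizes satisfy*
$$\sum_{n<\infty}\min\{P(Z=n),P(Z'=n)\}\ge1-\delta .$$
*Then $\mathrm{Reg}(K,T)\ge z\,(1-1/K-\delta B)$.*

*Proof.* Let $\delta_N$ be the total variation distance between $Z_N$ and $Z_N'$. Lemma 1 and Fatou's lemma give $\limsup_N\delta_N\le\delta$.

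Under $P_0$, let all arms be $E$. Under $P_j$, let arm $j$ be $E'$ and the others $E$. Couple the two experiments by sharing all randomness, except that successive outcomes of arm $j$ are drawn from independent maximal couplings. Let $n_j$ be the number of pulls of arm $j$ under $P_0$. The event $\{n_j\ge i\}$ is independent of the $i$th coupled pair. The experiments therefore differ with probability at most $\delta_N\mathbb E_0n_j$, and
$$\sum_jP_j(J=j)\le\sum_j\big(P_0(J=j)+\delta_N\mathbb E_0n_j\big)\le1+\delta_NT .$$
The regret under $P_j$ is $z\,P_j(J\ne j)$. Averaging over $j$ and letting $N\to\infty$ proves the claim. ∎

**Lemma 5.** *Let $\Pi:[0,1]\to[0,1]$ be any continuous nondecreasing function with $\Pi(z)\ge z/C$, and define $V$ from it as in (2). Suppose that $P(Z=\infty)\ge\Pi(z)$ for every model in a class. Then, for $T\ge K\ge2$,*
$$\mathrm{Reg}(K,T)\le V(B)+C_0\,C\,K^{-1/3}(\ln K)/B,$$
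*where $C_0$ is absolute. For $K\ge1000$, the rule of Section 4.2 attains this bound.*

*Proof.* There are finitely many pulls, so Lemma 1 lets us work in the limiting experiment. There, a pull of arm $k$ reveals $\mu_k$ with probability at least $\Pi(\mu_k)$, and otherwise fades out. Draw in advance the index $G_k\le\infty$ of the first revealing pull of each arm. For any integer $n\ge1$, with the maximum of the empty set taken as 0,
$$\mathbb E\max\{\mu_k:G_k>n\}\le\int_0^\infty\min\{1,Ke^{-nz/C}\}\,dz=\frac{C(1+\ln K)}n. \tag{S6}$$

If $K<1000$, pull each arm $\lfloor B\rfloor$ times. Recommend an unrevealed arm if there is one, and the best arm otherwise. Then (S6) gives the claim for a suitable $C_0$.

Now let $K\ge1000$, and put $\eta=K^{-1/3}\le0.1$ and $r=\lceil1/\eta\rceil$. The rule uses $n=\lceil B/\eta\rceil$, so $T':=T-rn\ge(1-2\eta)T$. Let $\mathcal B$ be a set of $r$ arms with the smallest values, let $k^*\in\mathcal B$ be optimal, and put $\zeta=\max_{k\in\mathcal B}\mu_k$.

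Call an arm *completed* if the sum of $\min(G_k,n)$ over it and its predecessors in the random order is at most $T$. Let $S$ be the event that the rule stops in step 2. Outside $S$, every completed arm is revealed. Therefore
$$\mu_J-\mu_{k^*}\le\mu_J\mathbf 1_S+(\mu_J-\zeta)_+\mathbf 1_{S^c}+\zeta\,\mathbf 1\{k^*\text{ is not completed}\}.$$

*First term.* By (S6), its expectation is at most $C\eta(1+\ln K)/B$.

*Second term.* Fix $z\in[\zeta,1]$ and call an arm good if its value is at most $z$. If $\mu_J>z$ outside $S$, no good arm is completed, so the first $T-n+1$ pulls all go to other arms. Each such pull is revealing with conditional probability at least $\Pi(z)$. The next arm is then good with conditional probability at least $r/K$. Hence
$$P(\mu_J>z,\ S^c)\le\exp\Big(-\frac{z\,r\,(T-n)}{CK}\Big).$$
Integrating over $z$ bounds the expectation by $2C\eta/B$.

*Third term.* We may assume $\zeta>0$. If $k^*$ is not completed, its predecessors outside $\mathcal B$ need more than $T'$ pulls. Each of these pulls is revealing with probability at least $\Pi(\zeta)$. The total number $Y$ of predecessors of $k^*$ is uniform on $\{0,\dots,K-1\}$. The probability in question is thus at most $P(X<Y)$, where $X\sim\mathrm{Bin}(T',\Pi(\zeta))$ is independent of $Y$. By Chebyshev's inequality,
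$$P(X<Y)\le\Big(1-\frac{(1-\eta)\,\mathbb EX}K\Big)_++\frac1{\eta^2\,\mathbb EX}.$$
Put $B'=(1-\eta)T'/K\ge(1-3\eta)B$. The expectation of the third term is then at most
$$V(B')+\frac{C}{\eta^2T'}\le V(B')+\frac{2C\eta}B .$$
A positive maximizer in $V(B')$ satisfies $\Pi(z)\le1/B'$, and hence $z\le C/B'$. So
$$V(B')\le V(B)+C(B-B')/B'^2\le V(B)+7C\eta/B .$$

Adding the three terms gives a regret of at most $V(B)+C\eta(12+\ln K)/B$. ∎

**Proof of Theorem 2.** The upper bound follows from Theorem 1 and Lemma 5 with $C=s$.

For the lower bound, fix $z\in(0,1)$. Let $E$ be the homogeneous model with attack rate $z$. Its offspring generating function is $g(t)=(1+R(1-t)/\gamma)^{-\gamma}$, and its extinction probability is $q=1-H(z)$. Conditioned on extinction, the process is a subcritical branching process with generating function $g(qt)/q$ [13]. Since $g(q)=q$,
$$g(qt)/q=\big(1+R'(1-t)/\gamma\big)^{-\gamma},\qquad R'=\frac{Rq}{1+R(1-q)/\gamma}=Rq^{s}.$$
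Let $E'$ be the homogeneous model with parameter $R'<1$. Then $P(Z=n)=q^mP(Z'=n)$ for every finite $n$. Lemma 4 applies with $\delta=1-q^m=\Pi(z)$ and gives
$$\mathrm{Reg}(K,T)\ge z\,\big(1-1/K-B\,\Pi(z)\big). \tag{S7}$$

Since $\Pi(z)\le mz$, we have $V(B)\ge1/(4mB)$. A maximizer in (2) therefore lies in $(0,1)$ and satisfies $z\le s\,\Pi(z)\le s/B$. Substituting it in (S7) gives $V(B)-s/T$.

The bound $V(B)\ge K/(4mT)$ also shows that both error terms are $o(V(B))$ as $K\to\infty$, uniformly in $T$. As $B\to\infty$, only $z\le s/B$ matters in (2), and there $\Pi(z)=(m/s+o(1))z$ by Lemma 2. Hence $V(B)\sim s/(4mB)$. ∎

**Equal doses.** We now verify the last claim of Section 5.2. Take $z$ to be a maximizer in (2), with $R$ and $q$ as above, and put
$$\alpha=\frac1{1+(K-1)(1-q^s)},\qquad \varphi=\alpha(1-q^s).$$
Mark $K$ disjoint groups, each a fraction $\varphi$ of the population, and let strategy $k$ immunize group $k$. In bandit $j$, the marked groups other than $j$ are already immune. Everyone else is susceptible, and they mix homogeneously with $\kappa=R/\alpha$.

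The susceptible fraction is $1-(K-1)\varphi=\alpha$. Strategy $j$ reduces it to $\alpha q^s$, and the other strategies leave it unchanged. The branching processes are thus exactly those of $E'$ and $E$, and the attack rates are $0$ and $\alpha z$. The proof of Lemma 4 gives (S7) multiplied by $\alpha$. Finally, $1-q^s\le sH(z)\le s/B$ yields $\alpha\ge1/(1+sK^2/T)$.

**Proof of Theorem 3.** For the upper bound, recommend an arm with no established run if there is one, and otherwise the arm with the smallest established outcome. By Theorem 1, an arm of value at least $z$ fades out $B$ times with limiting probability at most $e^{-mBz/s}$. As in (S6), the regret is at most $s(1+\ln K)/(mB)$.

For the lower bound, use $E$ and $E'$ from the proof of Theorem 2 and the bandits $P_j$ of Lemma 4. By Fatou's lemma,
$$\sum_n\min\{P(Z_N'=n),\ q^{-m}P(Z_N=n)\}\to1 .$$
Arm $j$ is pulled exactly $B$ times, so $P_j(J=j)\le q^{-mB}P_0(J=j)+o(1)$ as $N\to\infty$. Averaging over $j$ gives
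$$\mathrm{Reg}_{\mathrm{unif}}(K,T)\ge z\,(1-q^{-mB}/K).$$
Choose $z$ such that $q^{mB}=(\ln K)/K$. The bracket then tends to 1. Also $H(z)\sim(\ln K)/(mB)\to0$, so $z\sim s(\ln K)/(mB)$ by Lemma 2. ∎

## S4 Households

**Lemma 6.** *If all households are balanced and have at most $h$ members, then $\pi\ge z/(sh)$.*

*Proof.* Put $x_j=(Az)_j$. With $j$ ranging over the household of $i$,
$$\mathbb E\,b\Big(\sum_{j:\,i\to j}\frac{W_jx_j}{sh}\Big)\ \overset{(a)}{\ge}\ \frac1h\sum_j\tau_{ij}\,f(x_j/s)\ \overset{(b)}{\ge}\ \frac1{sh}\sum_j\tau_{ji}\,b(x_j)\ \overset{(c)}{\ge}\ \frac{z_i}{sh}.$$
Step (a) uses the concavity of $b$ and the independence of $W_j$ and $\{i\to j\}$. Step (b) uses (S5) and balance. Step (c) uses (S1) and the subadditivity of $b$. So $(z_i/(sh))$ is a subsolution of the equation for $(\pi_i)$. ∎

For an unbalanced household, we link many copies in a chain. Infection is amplified in one direction along the chain and damped in the other. The same convective mechanism is familiar from populations in rivers [19].

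**Lemma 7.** *Let $\Gamma$ be an unbalanced structure with $h$ members. There are constants $c,C>0$ and $\chi>1$, depending only on $\Gamma$ and $\gamma$, with the following property. For every $L\ge1$, there are models $E$ and $E'$ that satisfy the hypothesis of Lemma 4 with $z\ge c$ and $\delta=mC\chi^{-2L}$. They have at most $hL+1$ types and use only $\Gamma$ and single individuals.*

*Proof.* Choose members $p,q$ with $t=\tau_{pq}>t'=\tau_{qp}$. They are connected in $\Gamma$, so $t'>0$. Fix $\chi>1$ with $\chi^2<t/t'$, and put $t_1=t/\chi$ and $t_2=t'\chi<t_1$. The largest eigenvalue $\rho$ of $\begin{pmatrix}t_1&1\\1&t_2\end{pmatrix}$ is at least $1+(t_1+t_2)/2>1+\sqrt{tt'}$. We can therefore fix $a$ with
$$a\,(1+\sqrt{tt'})<1<a\rho. \tag{S8}$$

*The models.* Model $E$ has a *core* type $q_0$ of single individuals. It also has household classes $l=1,\dots,L$ of structure $\Gamma$, with marked members $p_l$ and $q_l$. The core has fraction $\alpha_0$, each type of class $l$ has fraction $\alpha_0\chi^{2l}$, and the fractions sum to 1. Thus
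$$(1-\chi^{-2})/h\le\alpha_0\chi^{2L}\le1 .$$
Set
$$A_{q_0q_0}=2,\qquad A_{q_lp_{l+1}}=a\chi,\qquad A_{p_{l+1}q_l}=a/\chi\qquad(0\le l<L),$$
and set all other entries to zero. The corresponding $\kappa$ is symmetric. To make it positive, add a small $\varepsilon>0$, chosen below, to every $\kappa_{ij}$. Model $E'$ is $E$ with the core made immune.

*The attack rate of $E$.* Put $\beta=\rho-t_1=1/(\rho-t_2)\in(0,1)$ and $\theta=t_1/t_2>1$. For $0\le l\le L$, define
$$Q_l=1-\beta^2\theta^{\,l-L},\qquad P_l=\beta\,(1-\theta^{\,l-L}).$$
These numbers lie in $[0,1]$, and $P_L=0$. Substitution gives, for $1\le l\le L$,
$$P_l+t_1Q_{l-1}=\rho\,Q_l,\qquad Q_{l-1}+t_2P_l=\rho\,P_{l-1}. \tag{S9}$$
Let $\eta=\min\{1/2,\ 1-1/(a\rho)\}$. Define $u(q_l)=\eta Q_l$ and $u(p_l)=\eta P_{l-1}/\chi$, and let $u$ vanish on all other types. At $\varepsilon=0$, the vector $x=Au$ has $x(p_l)=a\eta Q_{l-1}/\chi$ and $x(q_l)=a\eta P_l$ for $l\ge1$. By (S9),
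$$x(q_l)+t\,x(p_l)=a\rho\,u(q_l),\qquad x(p_l)+t'x(q_l)=a\rho\,u(p_l).$$
The sum of $x$ over a household of class $l\ge1$ is at most $2\eta$, and $b(y)\ge(1-\eta)y$ on $[0,2\eta]$. Since $(1-\eta)a\rho\ge1$, the vector $u$ satisfies the subsolution inequality for $(z_i)$ outside the core. At the core, $b(2u(q_0))\ge2(1-\eta)u(q_0)\ge u(q_0)$. Taking $\varepsilon>0$ preserves these inequalities. The type $q_L$ alone now gives
$$z\ge c:=\eta\,(1-\beta^2)(1-\chi^{-2})/h .$$

*Reaching the core.* Put $M_{ij}=\sum_k\tau_{ik}A_{kj}$, where $k$ ranges over the household of $i$. This is the mean number of outside contacts with type $j$ made by a household outbreak that starts at $i$. Let $\omega=\sqrt{t'/t}/\chi$. Define $\psi(q_l)=\omega^l$ for $l\ge0$ and $\psi(p_l)=\omega^{l-1}/\chi$, and let $\psi=2\omega^{l-1}$ on the other types of class $l$. At $\varepsilon=0$ and for $l\ge1$,
$$(M\psi)(p_l)\le a\omega^{l-1}/\chi+t\,a\omega^l=a(1+\sqrt{tt'})\,\psi(p_l),$$
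$$(M\psi)(q_l)\le a\omega^l+t'a\omega^{l-1}/\chi=a(1+\sqrt{tt'})\,\psi(q_l).$$
On the other types of class $l$, we have $M\psi\le2a\omega^{l-1}$. By (S8), $M\psi<\psi$ at every type outside the core. Choose $\varepsilon$ so small that these finitely many strict inequalities persist.

Let $M'$ be the restriction of $M$ to the types outside the core, and put $e_i=M_{iq_0}$. As $\psi(q_0)=1$, we have $M'\psi+e<\psi$. So $M'$ has spectral radius below 1, which means that $Z'$ is finite and $E'$ has attack rate 0. It also follows that $\sum_{n\ge0}(M')^ne\le\psi$. A seed of type $i$ therefore reaches the core with probability at most $\psi(i)$.

Since $\chi^2\omega<1$, a random seed of $E$ lies in the core or reaches it with probability at most
$$\alpha_0\Big(1+2h\sum_{l\ge1}\chi^{2l}\omega^{l-1}\Big)\le C\chi^{-2L}.$$
The two branching processes can be coupled to agree unless this happens for one of the $m$ seeds. ∎

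**Proof of Theorem 4.** *(a)* By Lemma 6, we may apply Lemma 5 with $\Pi(z)=z/(sh)$, for which $V(B)\le sh/(4B)$. This gives $\mathrm{Reg}(K,T)=O(shK/T)$. The class contains the homogeneous models, so (S7) at $z=1/(4mB)$ gives $\mathrm{Reg}(K,T)\ge K/(16mT)$.

*(b)* By Lemmas 4 and 7, models with at most $hL+1$ types force a regret of at least
$$c\,\big(1-1/K-mC\chi^{-2L}\,T/K\big).$$
Let $L\to\infty$.

*(c)* If the weights are not all equal, label the members $p,q,r$ so that $\lambda_{pr}>\lambda_{qr}$. Splitting on whether $p$ infects $q$ directly gives
$$\tau_{pq}=f(\lambda_{pq})+\mathbb E\big[e^{-\lambda_{pq}W}b(\lambda_{pr}W)\big]\,f(\lambda_{qr}),$$
and symmetrically for $\tau_{qp}$. Reweight the law of $W$ by $b(\lambda_{qr}W)/f(\lambda_{qr})$. Under this law,
$$\tau_{pq}-\tau_{qp}=f(\lambda_{qr})^2\,\mathrm{Cov}\Big(e^{-\lambda_{pq}W},\ \frac{b(\lambda_{pr}W)}{b(\lambda_{qr}W)}\Big).$$
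Both arguments are strictly decreasing in $W$. For the second, this follows because $yb'(y)/b(y)=y/(e^y-1)$ is strictly decreasing. The covariance is therefore positive, and the triangle is unbalanced. ∎
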